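# A Golden-Ratio Threshold for the Stable States of Exact Ising Machines on Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising machine descends an energy whose global minima encode the solutions of a combinatorial problem, but it may come to rest in any stable state. We determine how good all stable states can be made for max-cut with nonnegative weights. We consider energies that are $C^2$, affine in the weights, and *exact*, meaning that their minimum gives the max-cut value on every instance. A state is stable if the gradient vanishes and the Hessian is positive semidefinite. The answer is the inverse golden ratio $1/\varphi=0.618\ldots$ For every $\varepsilon>0$, we construct one trigonometric polynomial in two phases that serves as a coupling function on all graphs. Every stable state of the resulting oscillator network is binary and achieves at least $1/\varphi-\varepsilon$ times the maximum cut, and almost every trajectory converges to such a state. Conversely, for large $n$, every exact energy with at most $e^{c(\varepsilon)n}$ variables has a stable state of ratio at most $1/\varphi+\varepsilon$ on some weighted $n$-vertex graph. This holds on every state manifold and needs no complexity assumption.

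## 1. Introduction

A gradient flow can be read as an algorithm: the energy holds the input, and the state where the flow stops is the output. Brockett (1991) showed that smooth flows can solve discrete tasks such as sorting in this way. Ising machines apply the same principle to NP-hard problems and implement it in hardware (Mohseni et al., 2022). In oscillator-based machines, each spin is a phase, and an injected signal drives the phases towards $0$ or $\pi$ (Wang and Roychowdhury, 2019; see Allibhoy and Pasqualetti, 2026, for a survey).

Tong and Muehlebach (2023) call this binarization *bi-stability*. They interpret the injected signal as a penalty added to the rank-two relaxation of Burer et al. (2002). Building on Steinerberger (2021), they also describe coupling functions whose global energy minimum is the maximum cut, provided that this cut is unique. The dynamics need not find a global minimum, however. Tong and Muehlebach therefore ask for a theory that includes local minima, and Steinerberger asks which couplings produce good landscapes. Both lead to one design question: *if an energy represents max-cut exactly, how good can its worst stable state be?*

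Earlier guarantees for stable states are of two kinds. The multilinear relaxation is exact, but it behaves like single-flip local search and guarantees only the ratio $1/2$ (Erementchouk et al., 2023; see also Banerjee et al., 2026, on relaxations that preserve local minima). Rank-$k$ vector relaxations approach the ratio $0.878$ of Goemans and Williamson (1995) as $k$ grows (Mei et al., 2017; Wang and Xia, 2026), but they are not exact and their output must be rounded. To our knowledge, no smooth exact machine of polynomial dimension was known to beat $1/2$, and no unconditional limit on such machines was known.

This article answers the question for $C^2$ energies that are affine in the nonnegative edge weights. Let $\varphi=(1+\sqrt5)/2$. Theorem 3 gives a bi-stable network with one oscillator per vertex whose stable states all have ratio at least $1/\varphi-\varepsilon$. Theorem 7 shows that, for large $n$, no exact machine guarantees more than $1/\varphi+\varepsilon$ unless its dimension is exponential. Many-body interactions, auxiliary variables and other state spaces therefore cannot close the gap to $0.878$. Table 1 summarizes the picture.

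| Machine | Dimension | Exact | Ratio of the worst stable state |
|---|---|---|---|
| Multilinear relaxation | $n$ | yes | $1/2$ |
| Rank-$k$ relaxation | $n(k-1)$ | no | $\ge 0.878\,(1-\frac1{k-1})$, after rounding |
| Theorem 3 | $n$ | yes | $\ge 1/\varphi-\varepsilon$, without rounding |
| Every exact machine (Theorem 7) | $\le e^{c(\varepsilon)n}$ | yes | $\le 1/\varphi+\varepsilon$, for large $n$ |

*Table 1: Worst-case quality of stable states for max-cut.*

Our construction borrows two ideas. One is the nonsmooth triangular coupling, which is linear under a rescaling of the phases (Steinerberger, 2021; Erementchouk et al., 2023). The other is the thresholding of squared coordinates in the spectral algorithm of Trevisan (2012), for which Soto (2009) proved the ratio $0.614$.

The impossibility proof starts from the fact that the instances for which a given state is stable are described by a linear matrix inequality. This viewpoint is related to the theory of smooth lifts of Levin et al. (2022). Trading small matrix dimension for low polynomial degree is inspired by Lee et al. (2015). Lower bounds for general semidefinite programs cannot give our result, since a small semidefinite program achieves $0.878$. We use that the stability inequality has no auxiliary unknowns.

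## 2. Ising machines and their stable states

### 2.1 Max-cut and exact machines

An instance on $V=\{1,\dots,n\}$ assigns a weight $w_e\ge0$ to each pair $e=\{i,j\}$. We write $|w|=\sum_e w_e$, and $\mathcal B$ for the set of instances with all weights in $[0,1]$. For $\sigma\in\{\pm1\}^n$, let
$$\operatorname{cut}_w(\sigma)=\sum_{i<j}w_{ij}\,\mathbf 1[\sigma_i\ne\sigma_j],\qquad W_{\rm mc}(w)=\max_\sigma\operatorname{cut}_w(\sigma)\ge |w|/2 .$$
The Ising Hamiltonian $\sum_{i<j}w_{ij}\sigma_i\sigma_j$ equals $|w|-2\operatorname{cut}_w(\sigma)$, so we may take $-\operatorname{cut}_w(\sigma)$ as the energy of $\sigma$.

**Definition 1.** A *machine* of dimension $d$ consists of a smooth $d$-dimensional manifold $M$ without boundary and an energy
$$L(x;w)=L_0(x)+\sum_e w_eL_e(x),\qquad L_0,L_e\in C^2(M).$$
A state $x$ is *stable* for $w$ if $\nabla L(x;w)=0$ and $\nabla^2L(x;w)\succeq0$. The machine is *exact* if, for every $w\in\mathcal B$, the minimum of $L(\cdot\,;w)$ is attained and equals $-W_{\rm mc}(w)$. Its *guarantee* is the infimum of $-L(x;w)/W_{\rm mc}(w)$ over nonzero $w\in\mathcal B$ and states $x$ that are stable for $w$.

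Every local minimum is stable. The definition includes oscillator networks with $C^2$ couplings and with injection strengths that are fixed or proportional to the weighted degrees. Formulations on a box $[-1,1]^d$ are included through the substitution $x_i=\cos\theta_i$. The functions $L_e$ need not be local, symmetric, or efficiently computable.

### 2.2 States that encode a cut

Fix $\sigma$ with both sides nonempty. Call a pair *crossing* if $\sigma$ separates it, and *internal* otherwise. The instances for which $\sigma$ is a maximum cut form a convex cone $\mathcal N_\sigma$. This cone contains the unit weights on each of the following graphs:

1. a single crossing pair;
2. a cycle with exactly one internal pair, since such a cycle has odd length;
3. a complete graph with equally many vertices on each side.

Crossing pairs and triangles of the second kind span the space of all weights. Hence $\mathcal N_\sigma\cap\mathcal B$ has nonempty interior.

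**Proposition 2.** *An exact machine has a state $x_\sigma$ with $L(x_\sigma;w)=-\operatorname{cut}_w(\sigma)$ for all $w$. This state is a global minimum, and hence stable, for every $w\in\mathcal N_\sigma\cap\mathcal B$.*

**Proof.** Choose an interior point $w^*$ of $\mathcal N_\sigma\cap\mathcal B$, and let $x_\sigma$ minimize $L(\cdot\,;w^*)$. By exactness, the affine function $w\mapsto L(x_\sigma;w)+\operatorname{cut}_w(\sigma)$ is nonnegative on $\mathcal N_\sigma\cap\mathcal B$ and zero at $w^*$. It therefore vanishes identically. ∎

## 3. How good can a bi-stable oscillator network be?

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is a symmetric trigonometric polynomial $f$ on the torus $\mathbb T^2$ with the following properties. For any $n$ and any $w\ge0$, let*
$$L(\theta;w)=-\sum_{i<j}w_{ij}f(\theta_i,\theta_j),\qquad\theta\in\mathbb T^n .$$

1. *Every stable state has $\theta_i\in\{0,\pi\}$ at every non-isolated vertex.*
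2. *The spins $\sigma_i=\cos\theta_i$ of a stable state, chosen arbitrarily at isolated vertices, satisfy*
$$-L(\theta;w)=\operatorname{cut}_w(\sigma)\ge\frac{1-2\delta}{\varphi}\,W_{\rm mc}(w).$$
3. *The machine is exact.*
4. *From Lebesgue-almost every initial condition, the flow $\dot\theta=-\nabla L$ converges to a stable state.*

The coupling will be close to a triangular wave away from the binary states, and close to a quadratic form near them.

### 3.1 The triangular coupling and a quadratic minorant

Choose an increasing homeomorphism $s:\mathbb R\to\mathbb R$ that is smooth with positive derivative off $\pi\mathbb Z$ and satisfies
$$s(\theta+\pi)=s(\theta)+1,\qquad s(\theta)=\theta|\theta|\quad\text{for }|\theta|\le\tfrac12 .$$
Binary phases correspond to integer values of $s$. Write $\langle x\rangle=\operatorname{dist}(x,\mathbb Z)$ and $\omega(x)=\operatorname{dist}(x,2\mathbb Z)$. For two phases $\theta_1,\theta_2$, put $s_i=s(\theta_i)$ and
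$$T=\omega(s_1-s_2),\qquad \rho=\langle s_1\rangle+\langle s_2\rangle,\qquad\beta=\langle s_1\rangle^2+\langle s_2\rangle^2\ge\rho^2/2 .$$

On the region $\Omega=\{\rho<1/4\}$, we can write $\theta_1=j_1\pi+a$ and $\theta_2=j_2\pi+b$ with integers $j_1,j_2$ and $|a|,|b|<1/2$. There $\rho=a^2+b^2$. Set $\Delta=a|a|-b|b|$. The value of $T$, and the definition of a function $Q$, are as follows:
$$
\begin{array}{lll}
j_1-j_2\text{ even:}& T=|\Delta|,& Q:=\tfrac12(a-b)^2,\\[2pt]
j_1-j_2\text{ odd:}& T=1-|\Delta|,& Q:=1-\tfrac{\sqrt5}{2}(a^2+b^2)+ab .
\end{array}
$$

**Lemma 4.** *On $\Omega$ we have $0\le T-Q\le2\rho$.*

**Proof.** If $ab\le0$, then $|\Delta|=a^2+b^2$, and $T\ge Q$ is immediate for both parities. If $ab>0$, assume $|a|\ge|b|$, so that $|\Delta|=a^2-b^2$. The even case follows from $(a-b)^2\le a^2-b^2$. The odd case is the inequality
$$a^2+ab-b^2\le\tfrac{\sqrt5}{2}(a^2+b^2),$$
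which holds because the form on the left has eigenvalues $\pm\sqrt5/2$. Finally, $T-Q\le\rho$ in the even case and $T-Q\le\varphi\rho$ in the odd case. ∎

### 3.2 A smooth coupling that destabilizes non-binary states

We test stability along two motions. Choose smooth $1$-periodic functions $u_1,u_2$ such that
$$u_1(x)=x\ \text{ and }\ u_2(x)=0\quad\text{for }|x|\le\tfrac14,\qquad u_1(x)^2+u_2(x)^2\ge\langle x\rangle^2\quad\text{for all }x.$$
For $k=1,2$, the $k$th motion replaces every coordinate $s_i$ by $s_i+t\,u_k(s_i)$. Binary phases stay fixed, and the other phases move smoothly for small $t$. For a function $g$ of the phases, let $\mathcal Dg$ be the sum of its second derivatives at $t=0$ along the two motions.

**Lemma 5.** *There is a symmetric trigonometric polynomial $f$ such that $\mathcal Df\ge\delta\beta/4$ on $\mathbb T^2$, and such that near each of the four binary points*
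$$f=Q-\delta(a^2+b^2)+O(a^4+b^4).\tag{1}$$

**Proof.** We first build a smooth function $f_0$ from three ingredients.

*A penalty.* Let $P=\sum_{i=1,2}\langle s_i\rangle(1-\langle s_i\rangle)$. Near a binary phase, the corresponding summand has the form $a^2-a^4$, so $P$ is smooth on $\mathbb T^2$. Between consecutive integers, each summand has second derivative $-2$ in $s_i$. Hence $-\mathcal DP\ge2\beta$.

*A cutoff.* There are $\rho_0\in(0,1/20]$ and a smooth function $h$ on $[0,\infty)$ with
$$h(x)=x\ \text{ for }x\le\rho_0,\qquad h(x)=0\ \text{ for }x\ge\tfrac15,\qquad h''\le\delta/4 .$$
Indeed, take a smooth concave $h_0$ that equals $x$ on $[0,1]$ and is constant on $[2,\infty)$. Multiply $\rho_0h_0(x/\rho_0)$ by a fixed smooth function that is $1$ on $[0,1/10]$ and $0$ on $[1/5,\infty)$. The product is concave on $[0,1/10]$, and its second derivative is $O(\rho_0)$ elsewhere. Put $\lambda=h(\rho)/\rho$, with $\lambda=1$ at $\rho=0$.

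*A smoothing of $T$.* For small $\nu>0$, Lemma 12 in the appendix provides a smooth symmetric $T_\nu$ whose second derivative along either motion is $O(\nu)$. On $\Omega$, both $T_\nu-T$ and its derivative along the first motion are also $O(\nu)$.

Define the smooth symmetric function
$$f_0=\lambda Q+(1-\lambda)T_\nu-\delta P,$$
where $\lambda Q=0$ outside $\Omega$. It satisfies (1). Outside $\Omega$ we have $\mathcal Df_0\ge2\delta\beta-O(\nu)$.

Inside $\Omega$, the second motion is stationary, and the first multiplies $a$ and $b$ by $\sqrt{1+t}$. If $\rho=0$, nothing moves and $\mathcal Df_0=0$. Otherwise $T$ is affine in $t$, the quantity $\rho$ is multiplied by $1+t$, and $G=(T-Q)/\rho$ is constant. Write
$$f_0=T-h(\rho)G+(1-\lambda)(T_\nu-T)-\delta P .$$
Lemma 4 gives $0\le G\le2$, so the second term contributes $-h''(\rho)\rho^2G\ge-\delta\beta$ to $\mathcal Df_0$. The third term contributes $O(\nu)$, and contributes nothing if $\rho<\rho_0$. On all of $\mathbb T^2$ we obtain
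$$\mathcal Df_0\ge\delta\beta-C\nu\,\mathbf 1[\rho\ge\rho_0],$$
with $C$ independent of $\nu$. Choosing $C\nu\le\delta\rho_0^2/4$ yields $\mathcal Df_0\ge\delta\beta/2$.

It remains to pass to finitely many harmonics. Trigonometric polynomials are dense in $C^4(\mathbb T^2)$, and they can interpolate any third-order Taylor data at the four binary points. Approximate $f_0$, correct these finitely many data, and symmetrize. This gives a symmetric trigonometric polynomial $f$ such that $g=f-f_0$ has arbitrarily small $C^4$ norm and has vanishing derivatives of order at most three at the binary points. In particular, (1) holds for $f$.

Let $\vartheta$ be the distance from $(\theta_1,\theta_2)$ to the nearest binary point. Then $|\nabla g|\le C\|g\|_{C^4}\vartheta^3$ and $|\nabla^2g|\le C\|g\|_{C^4}\vartheta^2$. Along both motions, the velocities and accelerations of the phases are $O(\vartheta)$. Since $\vartheta^4=O(\beta)$, we get $|\mathcal Dg|\le C'\|g\|_{C^4}\beta$. This is at most $\delta\beta/4$ for a sufficiently close approximation. ∎

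### 3.3 From bi-stability to the approximation ratio

**Proof of Theorem 3.** Take $f$ from Lemma 5. At a stable state, the second derivative of $L$ along any smooth curve is nonnegative. Applying the two motions to all $n$ phases gives
$$0\le\mathcal DL\le-\frac\delta4\sum_{i<j}w_{ij}\big(\langle s_i\rangle^2+\langle s_j\rangle^2\big).$$
This proves part 1.

By (1), every binary configuration has energy $-\operatorname{cut}_w(\sigma)$. A global minimum exists by compactness and is stable, so part 3 follows.

For part 2, displace the phase $\theta_i$ by $\sigma_iv_i$, and put $c_{ij}=\mathbf 1[\sigma_i\neq\sigma_j]$. For both parities, (1) becomes
$$f=c_{ij}+\tfrac12(v_i-v_j)^2-(\varphi c_{ij}+\delta)(v_i^2+v_j^2)+O(|v|^4).$$
Evaluate the Hessian in the direction $v=\tau$, where $\tau\in\{\pm1\}^n$ is a maximum cut. Stability gives
$$W_{\rm mc}(w)\le\varphi\operatorname{cut}_w(\sigma)+\delta|w|\le\varphi\operatorname{cut}_w(\sigma)+2\delta W_{\rm mc}(w).$$

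Part 4 uses two standard results. Every trajectory of a real-analytic gradient flow on a compact manifold converges to a critical point (Łojasiewicz, 1984). For a $C^1$ map with everywhere invertible derivative, only a null set of points converges to fixed points at which the derivative has an eigenvalue of modulus greater than one (Lee et al., 2019). We apply the second result to the time-one map of the flow, whose derivative at a critical point is $\exp(-\nabla^2L)$. ∎

**Remark 6.** The coupling $f$ depends on both phases, so it needs a phase reference, as injection locking does. An even $C^2$ coupling $g(\theta_i-\theta_j)$ with its maximum at $0$ and its minimum at $\pi$ cannot replace it. Let $n$ be odd. A maximum cut of the $n$-cycle is stable for the energy $\sum w_{ij}g(\theta_i-\theta_j)$ only if $g''(\pi)\ge(n-1)|g''(0)|$. This is seen from a displacement that grows linearly along the path of cut edges. On the other hand,
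$$\sum_{2\le i<j}(v_i-v_j)^2\le(n-1)\sum_{i\ge2}(v_i-v_1)^2 .$$
The cut that separates a single vertex of the complete graph is then stable too, and its ratio is $4/(n+1)$.

## 4. Can any exact machine do better?

The next theorem needs less than exactness. It concerns a single state that is stable whenever a given cut is optimal.

**Theorem 7.** *For every $\varepsilon>0$ there are $c>0$ and $n_0$ such that the following holds for even $n\ge n_0$. Let $\sigma$ have $n/2$ vertices on each side. Suppose that a machine of dimension $d\le e^{cn}$ has a state $x$ that is stable for every $w\in\mathcal N_\sigma\cap\mathcal B$. Then $x$ is also stable for a nonzero instance $w\in\mathcal B$ with*
$$\operatorname{cut}_w(\sigma)\le(1/\varphi+\varepsilon)\,W_{\rm mc}(w).$$
*If $\nabla^2L(x;w')$ is nonsingular for at least one instance $w'$, then $w$ can be chosen with $\nabla^2L(x;w)\succ0$. In that case $x$ is a strict local minimum and is exponentially stable under the gradient flow.*

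### 4.1 Stability as a linear matrix inequality

Put $n=2m$, and abbreviate $z^\top Az$ to $A[z]$. Until the proof of Theorem 7, let $H_e$ be symmetric $d\times d$ matrices with no common nonzero kernel vector, such that
$$H(w):=\sum_ew_eH_e\succeq0\qquad\text{for all }w\in\mathcal N_\sigma.\tag{2}$$

We begin with a normalization. For a crossing pair $e$, let $D_e=H_e$, which is positive semidefinite by (2). For an internal pair $e=\{i,j\}$, let
$$K_e=\frac1m\sum_{l:\,\sigma_l\ne\sigma_i}(H_{il}+H_{jl})\succeq0,\qquad D_e=H_e+2K_e .$$
Applying (2) to triangles gives $H_e+K_e\succeq0$. Thus $\pm H_e\preceq D_e$ for every pair. By polarization and rescaling, this implies
$$|y^\top H_ez|\le D_e[y]^{1/2}D_e[z]^{1/2}.\tag{3}$$
We have $\sum_eD_e=H(w^\circ)$, where $w^\circ$ equals $1$ on internal pairs and $1+4(m-1)/m\le5$ on crossing pairs. By (3), a kernel vector of this sum lies in the kernel of every $H_e$. The sum is therefore positive definite, and after a change of basis we may assume
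$$\sum_eD_e=H(w^\circ)=I.\tag{4}$$

The hard instance hides a second cut $\tau$, drawn uniformly from $\{\pm1\}^n$. Its weights $w^\tau_{ij}$ are as follows.

| | $\tau_i\ne\tau_j$ | $\tau_i=\tau_j$ |
|---|---|---|
| $\{i,j\}$ crossing | $\varphi$ | $1/\varphi$ |
| $\{i,j\}$ internal | $2m/(m-1)$ | $0$ |

With probability tending to one, each value of $(\sigma_i,\tau_i)$ is taken by $(1+o(1))m/2$ vertices. Since $\varphi+1/\varphi=\sqrt5$ and $\varphi+2=\sqrt5\,\varphi$, we then have
$$\operatorname{cut}_{w^\tau}(\sigma)=\Big(\tfrac{\sqrt5}2+o(1)\Big)m^2,\qquad\operatorname{cut}_{w^\tau}(\tau)=\Big(\tfrac{\sqrt5}2\,\varphi+o(1)\Big)m^2.\tag{5}$$

**Proposition 8.** *For every $\eta\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\eta$, such that (2), (4), $n\ge n_0$ and $d\le e^{cn}$ imply*
$$\mathbb P\big(H(w^\tau)+2\eta I\succ0\big)\ge1-e^{-cn}.$$

We first rule out directions of substantial negative curvature that depend on $\tau$ as a polynomial of low degree. We then show that low degree suffices when $d$ is small.

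### 4.2 Small graphs as tests

Let $v:\{\pm1\}^n\to\mathbb R^d$ have degree at most $k$ and satisfy $\mathbb E|v(\tau)|^2=1$. Thus
$$v(\tau)=\sum_{S\subseteq V}v_S\prod_{i\in S}\tau_i,\qquad v_S=0\ \text{ for }|S|>k,\qquad\sum_S|v_S|^2=1 .$$
Put $\mu_e=\sum_SD_e[v_S]$, so that $\sum_e\mu_e=1$ by (4). For an ordered pair $(i,j)$ and $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)\in\mathbb R^4$, define
$$q_{ij}(\xi)=\sum_{R\subseteq V\setminus\{i,j\}}H_{ij}\big[\xi_0v_R+\xi_1v_{R\cup\{i\}}+\xi_2v_{R\cup\{j\}}+\xi_3v_{R\cup\{i,j\}}\big].$$
Let $q_\times$ be $m^2$ times the average of $q_{ij}$ over ordered crossing pairs. Define $q_\parallel$ in the same way from ordered internal pairs.

Both are quadratic forms that are invariant under exchanging $\xi_1$ and $\xi_2$. The Cauchy–Schwarz inequality gives $|q_{ij}(\xi)|\le|\xi|^2\mu_{ij}$. There are $m^2$ crossing pairs and their matrices are positive semidefinite, so
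$$0\le q_\times(\xi)\le|\xi|^2.\tag{6}$$

The next lemma turns any fixed graph with a known maximum cut into an inequality for these two forms.

**Lemma 9.** *Let $\gamma\geq0$ be an instance on a finite set $U$, with maximum cut $(U_+,U_-)$. Let $\psi_A$ be real numbers indexed by the subsets $A\subseteq U$ of size at most two. For a pair $\{a,b\}\subseteq U$, let $q^{ab}$ be $q_\times$ if the cut separates the pair, and $q_\parallel$ otherwise. If $m\ge|U|+2$, then*
$$\sum_{\{a,b\}}\gamma_{ab}\;q^{ab}\big(\psi_\emptyset,\psi_{\{a\}},\psi_{\{b\}},\psi_{\{a,b\}}\big)\ge-C\sqrt{k/m},$$
*where $C$ depends only on $\gamma$ and $\psi$.*

**Proof.** Toss a fair coin to match $U_+$ and $U_-$ with the two sides of $\sigma$. Then choose a uniformly random injection $\iota:U\to V$ that respects this matching. The image of $\gamma$ lies in $\mathcal N_\sigma$. For $R\subseteq V$ disjoint from $\iota(U)$, set
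$$z_R=\sum_A\psi_A\,v_{R\cup\iota(A)},$$
and set $z_R=0$ for all other $R$. By (2),
$$\sum_{\{a,b\}}\gamma_{ab}\;m^2\,\mathbb E\sum_RH_{\iota(a)\iota(b)}[z_R]\ge0.\tag{7}$$

Fix $a,b$. The pair $(\iota(a),\iota(b))$ is uniform among the ordered pairs of its type. Condition on its value $(i,j)$. For $R\subseteq V\setminus\{i,j\}$, put
$$z'_R=\sum_{A\subseteq\{a,b\}}\psi_A\,v_{R\cup\iota(A)} .$$
All sums over $R$ below run over these sets. By definition,
$$\sum_RH_{ij}[z'_R]=q_{ij}\big(\psi_\emptyset,\psi_{\{a\}},\psi_{\{b\}},\psi_{\{a,b\}}\big).$$

Call a set $S$ *hit* if it meets $\iota(U\setminus\{a,b\})$. Each remaining vertex of $U$ is mapped uniformly to one of at least $m-2$ places. A fixed set of size at most $k$ is therefore hit with conditional probability at most $p=|U|k/(m-2)$.

The differences $z_R-z_R'$ involve only vectors $v_S$ with $S$ hit. Each such $S$ occurs at most once among the sets $R$ that avoid $\iota(U)$, and at most once among the other sets $R$. With $\Psi=\sum_A\psi_A^2$, the Cauchy–Schwarz inequality gives
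$$\mathbb E\Big[\sum_RD_{ij}[z_R-z'_R]\,\Big|\,i,j\Big]\le2\Psi p\,\mu_{ij},\qquad\sum_RD_{ij}[z_R+z'_R]\le4\Psi\mu_{ij}.$$
Now use $H_{ij}[z]-H_{ij}[z']=(z-z')^\top H_{ij}(z+z')$, inequality (3), and Cauchy–Schwarz again. It follows that replacing $z_R$ by $z_R'$ changes the conditional expectation of $\sum_RH_{ij}[z_R]$ by at most $\Psi\sqrt{8p}\,\mu_{ij}$.

Each type has at least $m(m-1)$ unordered pairs, so $m^2\,\mathbb E\mu_{ij}\le2$. Making the replacement for every pair $\{a,b\}$ therefore changes the left side of (7) by at most $2|\gamma|\Psi\sqrt{8p}$. ∎

### 4.3 Where does the golden ratio come from? A ladder of odd cycles

**Lemma 10.** *For every $\eta>0$ there are $\kappa>0$ and $m_0$, depending only on $\eta$, such that for $m\ge m_0$, every $v:\{\pm1\}^n\to\mathbb R^d$ of degree $k\le\kappa m$ satisfies*
$$\mathbb E\,H(w^\tau)[v(\tau)]\ge-\eta\,\mathbb E|v(\tau)|^2 .$$

**Proof.** Normalize $v$ as above. On the event $\tau_i\tau_j=t$, where $t=\pm1$, we have
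$$v(\tau)=\sum_{R\subseteq V\setminus\{i,j\}}\Big(\prod_{l\in R}\tau_l\Big)\Big(v_R+t\,v_{R\cup\{i,j\}}+\tau_i\big(v_{R\cup\{i\}}+t\,v_{R\cup\{j\}}\big)\Big).$$
Orthogonality of the monomials gives
$$\mathbb E\big[H_{ij}[v(\tau)]\mid\tau_i\tau_j=t\big]=q_{ij}(1,0,0,t)+q_{ij}(0,1,t,0).$$
Inserting the weights $w^\tau$ yields $\mathbb E\,H(w^\tau)[v(\tau)]=A_0+A_1$, where
$$A_0=\tfrac\varphi2\,q_\times(1,0,0,-1)+\tfrac1{2\varphi}\,q_\times(1,0,0,1)+q_\parallel(1,0,0,-1),$$
$$A_1=\tfrac\varphi2\,q_\times(0,1,-1,0)+\tfrac1{2\varphi}\,q_\times(0,1,1,0)+q_\parallel(0,1,-1,0).$$

*A complete graph controls $A_0$.* Take ten vertices on each side. Give each of the $90$ internal pairs weight $1/90$, and each of the $100$ crossing pairs weight $\sqrt5/200$. Since $\sqrt5/200>1/90$, this is a uniformly weighted complete graph with extra weight on crossing pairs. The given cut is thus maximum.

Set $\psi_\emptyset=1$ and $\psi=0$ on singletons. Set $\psi=-1$ on internal pairs and $\psi=t$ on crossing pairs. Lemma 9 gives
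$$\tfrac{\sqrt5}2\,q_\times(1,0,0,t)+q_\parallel(1,0,0,-1)\ge-C\sqrt{k/m}\qquad(t=\pm1).$$
Average the cases $t=-1$ and $t=1$ with weights $\varphi/\sqrt5$ and $1/(\sqrt5\,\varphi)$, which sum to one. The result is $A_0\ge-C\sqrt{k/m}$.

*A ladder controls $A_1$.* Let $r=\sqrt5-2$, so that $(1+r)/(1-r)=\varphi$. By exchange symmetry, the vectors $(0,1,-1,0)$ and $(0,1,1,0)$ are orthogonal with respect to $q_\times$. Expanding $(0,1,-r,0)$ in these vectors, with coefficients $(1+r)/2$ and $(1-r)/2$, shows that
$$A_1=\frac{2}{1-r^2}\,q_\times(0,1,-r,0)+q_\parallel(0,1,-1,0).\tag{8}$$

The ladder of height $N$ has a root $o=(0,+)=(0,-)$ and vertices $(\ell,+),(\ell,-)$ for $1\le\ell\le N$. At level $\ell$ it has

- a rung joining $(\ell,+)$ to $(\ell,-)$, of weight $r^{2\ell}$;
- two rails joining $(\ell-1,\pm)$ to $(\ell,\pm)$, each of weight $r^{2\ell}/(1-r^2)$.

Split the vertices by the parity of $\ell$, so that rails are crossing and rungs are internal. Each rung forms a cycle with the rails below it, and it is the only internal pair on this cycle. Give the cycle of rung $\ell$ the weight $r^{2\ell}$. The cycles then put weight $\sum_{j=\ell}^Nr^{2j}\le r^{2\ell}/(1-r^2)$ on each rail of level $\ell$. The ladder is therefore a nonnegative combination of such cycles and of crossing pairs, and the parity cut is maximum.

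Set $\psi_{\{(\ell,\pm)\}}=\pm(-r)^{-\ell}$ for $\ell\ge1$, and let all other $\psi_A$ vanish. The growth of $\psi$ cancels the decay of the weights, and Lemma 9 reads
$$N\,q_\parallel(0,1,-1,0)+\frac{2(N-1)}{1-r^2}\,q_\times(0,1,-r,0)+\frac2{1-r^2}\,q_\times(0,1,0,0)\ge-C_N\sqrt{k/m}.$$
By (6), (8) and $2/(1-r^2)<3$, this implies $NA_1\ge-3-C_N\sqrt{k/m}$.

Choose $N\ge6/\eta$, and then choose $\kappa$ with $(C+C_N)\sqrt\kappa\le\eta/2$. For large $m$, we obtain $A_0+A_1\ge-\eta$. ∎

### 4.4 From low degree to exponential dimension

**Proof of Proposition 8.** Let $X=H(w^\tau)$. Its entries have degree at most two in $\tau$. All weights are at most $4$, so (3) and (4) give $\|X\|\le4$. Put $j=\lfloor\kappa m/2\rfloor$, with $\kappa$ from Lemma 10. Apply that lemma to each column of $(4I-X)^j$ and sum over the columns:
$$\mathbb E\operatorname{tr}\big[(X+\eta I)(4I-X)^{2j}\big]\ge0 .$$
An eigenvalue of $X$ in $[-\eta,4]$ contributes at most $5(4+\eta)^{2j}$ to the trace. All smaller eigenvalues contribute negatively, and an eigenvalue at most $-2\eta$ contributes at most $-\eta(4+2\eta)^{2j}$. Hence
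$$\mathbb P\big(\lambda_{\min}(X)\le-2\eta\big)\le\frac{5d}{\eta}\Big(\frac{4+\eta}{4+2\eta}\Big)^{2j}.$$
Since $j$ grows linearly in $n$, the right side is at most $e^{-cn}$ when $c$ is small, $n$ is large and $d\le e^{cn}$. ∎

**Proof of Theorem 7.** Work in a chart at $x$. The gradient $\nabla L(x;w)$ is affine in $w$ and vanishes on a set with nonempty interior. Thus $x$ is critical for every instance.

Let $B_0$ and $B_e$ be the Hessians of $L_0$ and $L_e$ at $x$, and write $B(w)=\sum_e w_eB_e$. Stability at $w=0$ gives $B_0\succeq0$. Let $K$ be the common kernel of $B_0$ and all $B_e$, and let $Y=\ker B_0\cap K^\perp$.

Let $H_e$ be the restriction of the quadratic form $B_e$ to $Y$. Scaling instances into $\mathcal B$ shows that these forms satisfy (2). They also have no common nonzero kernel vector. Indeed, such a vector $y$ satisfies $(B_0+B(w))[y]=0$ for all $w$. For $w\in\mathcal N_\sigma\cap\mathcal B$ this matrix is positive semidefinite, so $(B_0+B(w))y=0$. That set has nonempty interior, so $y\in K$, and hence $y=0$.

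We may assume $\varepsilon<1$. Put $\eta=\varepsilon/7$. By Proposition 8 and (4), there is a $\tau$ satisfying (5) such that
$$\bar w=w^\tau+2\eta\,w^\circ$$
makes $B(\bar w)$ positive definite on $Y$. If $Y=\{0\}$, any $\tau$ satisfying (5) will do.

On $K^\perp$, the form $B_0$ is positive semidefinite with kernel $Y$. A Schur complement argument shows that $B_0+tB(\bar w)$ is positive definite on $K^\perp$ for all small $t>0$. Choose such a $t$ with $w=t\bar w\in\mathcal B$. Then $x$ is stable for $w$, and the kernel of its Hessian is exactly $K$. If some instance has a nonsingular Hessian at $x$, then $K=\{0\}$.

Finally, the term $2\eta w^\circ$ adds at most $10\eta m^2$ to the cut of $\sigma$. By (5),
$$\frac{\operatorname{cut}_w(\sigma)}{W_{\rm mc}(w)}\le\frac{\sqrt5/2+10\eta}{\sqrt5\,\varphi/2}+o(1)\le\frac1\varphi+6\eta+o(1),$$
which is at most $1/\varphi+\varepsilon$ for large $n$. ∎

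**Corollary 11.** *Let $\alpha(n,d)$ be the supremum of the guarantees of exact machines on $n$ vertices with dimension at most $d$. If $d_n\ge n$ and $\log d_n=o(n)$, then*
$$\lim_{n\to\infty}\alpha(n,d_n)=\frac{\sqrt5-1}{2}.$$

**Proof.** Theorem 3 gives $\alpha(n,n)\ge1/\varphi$. For even $n$, the matching upper bound follows from Theorem 7, applied to the state $x_\sigma$ of Proposition 2. For odd $n$, restrict to instances in which the last vertex is isolated. ∎

The restriction on the dimension is necessary. On the unit sphere in $\mathbb R^{2^n}$, the energy $-\sum_\sigma x_\sigma^2\operatorname{cut}_w(\sigma)$ is exact. It is a Rayleigh quotient, so all of its stable states are global minima.

## 5. Conclusion

Among exact max-cut machines of subexponential dimension, with $C^2$ energies that are affine in the weights, the best guarantee for stable states tends to the inverse golden ratio. A network with one oscillator per vertex and a single coupling function comes arbitrarily close to this value. It also converges to a binary state from almost every initial condition. The same constant arises on both sides: in the construction from a quadratic minorant of the triangular coupling, and in the obstruction from a ladder of odd cycles.

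We have not bounded the convergence time or the number of harmonics in Theorem 3. Theorem 7 produces a poor stable state, but it does not estimate the basin of attraction. It also does not cover annealing schedules, parameters that depend nonlinearly on the instance, nonsmooth energies, or non-gradient dynamics. A proof that an exact machine of subexponential dimension beats $1/\varphi$ by a constant must use one of these features, or information beyond the Hessian.

## Appendix: Smoothing the triangular coupling

We use the notation of Section 3. Dots denote derivatives at $t=0$ along a motion.

**Lemma 12.** *For $0<\nu<1/20$, there is a smooth symmetric function $T_\nu$ on $\mathbb T^2$ such that $T_\nu-T=O(\nu)$, and $\ddot T_\nu=O(\nu)$ along both motions. On $\Omega$, the first motion also satisfies $\dot T_\nu-\dot T=O(\nu)$. The constants are independent of $\nu$ and of the phases.*

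**Proof.** Let $\omega_\nu$ be the convolution of $\omega$ with a fixed even mollifier, rescaled to have support in $[-\nu,\nu]$. It is even and $2$-periodic, and it agrees with $\omega$ wherever $\langle x\rangle\ge\nu$. Moreover,
$$|\omega_\nu-\omega|\le\nu,\qquad|\omega_\nu'|\le1,\qquad\omega_\nu''=O(1/\nu).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ near $0$. Define $\zeta(x)=x-x\chi(x/\nu)$ for $|x|\le1/2$, and extend it by $\zeta(x+1)=\zeta(x)+1$. Then $\zeta(x)=x$ wherever $\langle x\rangle\ge\nu$, and
$$|\zeta(x)-x|\le\nu,\qquad\zeta'=O(1),\qquad\zeta''=O(1/\nu).$$
Since $\zeta$ is constant near each integer, $\zeta(s(\theta))$ is smooth in $\theta$. Set
$$y=\zeta(s_1)-\zeta(s_2),\qquad T_\nu=\omega_\nu(y).$$

Let $u$ be $u_1$ or $u_2$. We have $|u(x)|\le\nu$ wherever $\langle x\rangle\le\nu$, so
$$|y-(s_1-s_2)|\le2\nu,\qquad\dot y=u(s_1)-u(s_2)+O(\nu),\qquad\ddot y=O(\nu).$$
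In particular $|T_\nu-T|\le3\nu$. If $\omega_\nu''(y)\ne0$, then $\langle s_1-s_2\rangle\le3\nu$. Since $u$ is $1$-periodic and Lipschitz, this forces $\dot y=O(\nu)$. In all cases, therefore,
$$\ddot T_\nu=\omega_\nu''(y)\,\dot y^2+\omega_\nu'(y)\,\ddot y=O(\nu).$$

On $\Omega$, the first motion has $\dot y=\Delta+O(\nu)$ and $|\dot T|=|\Delta|$. If $|\Delta|\le3\nu$, then $\dot T_\nu$ and $\dot T$ are both $O(\nu)$. If $|\Delta|>3\nu$, then $y$ and $s_1-s_2$ lie on the same linear piece of $\omega$, and $\langle y\rangle>\nu$. Hence $\omega_\nu'(y)=\omega'(s_1-s_2)$, which gives $\dot T_\nu=\dot T+O(\nu)$. ∎
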